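\documentclass[10pt]{article}
\usepackage[letterpaper,textheight=8.7in,textwidth=6.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sI}{\mathbb{I}}
\newcommand{\sV}{\mathbb{V}}
\newcommand{\sW}{\mathbb{W}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cen}{\mathsf{C}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\uV}{\overline{V}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\uR}{\overline{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gC}{\mathcal{C}}
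\newcommand{\gE}{\mathcal{E}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\MR}{\mathfrak{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Structure-Wise Minimax Optimal Reinforcement Learning\\ in Factored Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the minimax regret of an episodic factored Markov decision process (FMDP) depends on its transition structure. Existing worst-case bounds charge every state component a factor $\sqrt H$, where $H$ is the horizon. We give an algorithm that pays this factor for a component only if both that component and the action can reach a cycle of the influence graph. For known rewards, we prove a matching lower bound for every normal structure with at least three values per state component. In this setting, the result settles a problem left open by Tian, Qian and Sra. The bounds match, after polynomially many episodes, up to logarithms and a polynomial in the number of components. They extend to unknown factored rewards whose scopes cover the state and share an action component with at least four values.
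\end{abstract}

\section{Introduction}

An agent in episodic reinforcement learning (RL) controls an unknown Markov decision process (MDP) for $K$ episodes of $H$ steps each, so $T=KH$ steps in all. Its regret is the expected reward that it loses relative to an optimal policy. With $S$ states and $A$ actions, the best achievable worst-case regret is $\tilde\Theta(\sqrt{HSAT})$ for large $T$~\cite{azar}.

\textbf{Background and our focus.}
In a factored MDP (FMDP), the state has $m$ components. The next value of component $i$ depends only on a part of the state-action pair, its scope, which takes $X[I_i]$ values. Tian, Qian and Sra~\cite{tian} showed that, for known rewards, their algorithm F-EULER has regret
\begin{equation}\label{eq:old}
\tO\Bigl(\sum\nolimits_{i=1}^m\sqrt{HX[I_i]T}\Bigr).
\end{equation}
They matched the $i$th term from below when component $i$ lies on a cycle of dependencies and has an action in its scope. They left the case of an arbitrary structure open. Later work sharpened the dependence on $m$~\cite{chen,rosenberg}. We ask for the optimal regret of \emph{each given structure}. As in~\cite{tian}, powers of $m\le\log_2S$ count as log factors in $\tO$ and $\tilde\Theta$.

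\textbf{Main difficulty.}
Both sides of the known bounds have to change. A component that the agent cannot control may still move the optimal value by order $H$. An analysis based on the variance of the value function then pays $\sqrt H$, even if every decision has only brief consequences. In the other direction, the usual hard instances let the action choose between two absorbing states. This says nothing about a component whose scope contains neither the action nor the component itself. Its outcome must be carried to a memory elsewhere and compared with a decision that the agent cannot revise, using stationary dynamics and only a few symbols.

\textbf{Our contributions.}
Draw an edge from each state component, and from the action, to every state component whose scope involves it. Put
\begin{equation}\label{eq:Hi}
H_i:=\begin{cases}
0&\text{if no edge leaves the action,}\\
H&\text{if component $i$ can reach a cycle and the action can reach a cycle,}\\
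1&\text{otherwise.}
\end{cases}
\end{equation}
The two cycles may be different, and need not be connected to each other.

Our algorithm, centered F-EULER (CF-EULER), improves~\eqref{eq:old} to
\begin{equation}\label{eq:new}
\tO\Bigl(\sqrt{T\sum\nolimits_{i=1}^mH_iX[I_i]}\Bigr)
\end{equation}
for every structure (Corollary~\ref{cor:upper}). The gain over~\cite{tian,chen} can be a full factor $\sqrt H$. We then show that~\eqref{eq:new} is optimal for every normal structure whose state components have at least three values (Corollary~\ref{cor:minimax}). These are the standing hypotheses of the nondegenerate lower bounds in~\cite{tian}; we impose no condition on the graph. For unknown factored rewards, the upper bound holds with the usual additional term, and we match it under a covering condition on the reward scopes.

\subsection{Related work}

\textbf{Regret bounds for FMDPs.}
Osband and Van Roy~\cite{osband} gave regret bounds polynomial in the scope sizes. Tian et al.~\cite{tian} obtained~\eqref{eq:old} by extending UCBVI~\cite{azar} and EULER~\cite{zanette}. We use their component variances and their inverse telescoping expansion. Chen et al.~\cite{chen} proved the bound $\tO(\sqrt{mH\max_iX[I_i]T})$ by bounding the component variances jointly, which we also do. For the average-reward problem, see~\cite{xu,talebi,rosenberg}.

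\textbf{Lower bounds for FMDPs.}
The results closest to ours are Theorems 4--7 of~\cite{tian}. The lower bound of~\cite{xu} assumes that each component depends on itself. Those of~\cite{chen,rosenberg} concern a worst case over structures of given sizes. For constrained FMDPs with a generative model, Lu~\cite{lu} uses reachability in the graph to decide which factors need higher accuracy, and proves a lower bound on a specially built structure.

\textbf{Exogenous states and optimism.}
Removing the contribution of uncontrolled variables is a known way to reduce variance~\cite{dietterich,mao}. The regret bounds of~\cite{wan,maran} use exogeneity to reduce the dependence on the numbers of states and actions; we use it to remove the horizon. Our truncation step adapts the span truncation of Fruit et al.~\cite{fruit}. Two ideas come from Zhang, Ji and Du~\cite{zhang}: obtaining Bernstein-style optimism without a lower confidence bound, and controlling variances by telescoping squares.

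\section{Preliminaries and problem formulation}

\subsection{Learning in episodic FMDPs}

We use the model of~\cite{tian}. The state space is $\gS=\bigotimes_{i=1}^m\gS_i$, and the state-action space is $\gX=\gS\times\gA=\bigotimes_{i=1}^n\gX_i$. Every factor has at least two elements. For $I\subset[n]$, write $x[I]\in\gX[I]$ for the coordinates of $x$ in $I$. The letters $S_i,X,X[I]$ denote cardinalities. Transitions are stationary and satisfy
\[
P(s'\mid x)=\prod\nolimits_{i=1}^mP_i(s'[i]\mid x[I_i]),
\]
with known scopes $I_i$ and unknown $P_i$. There are two reward models.
\begin{itemize}
\item \emph{Known rewards.} The agent is given an arbitrary function $R:\gX\to[0,1]$. We set $l=0$.
\item \emph{Unknown rewards.} The reward is $\sum_{j=1}^lr_j(x[J_j])\in[0,1]$, with mean $R=\sum_jR_j$. The scopes $J_j$ are known. The terms $r_j$ are nonnegative, independent and observed separately.
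\end{itemize}
Episode $k$ starts at an arbitrary state $s_{k,1}$, uses a policy $\pi_k$, and visits the pairs $x_{k,1},\dots,x_{k,H}$. With the usual value functions, which vanish at step $H+1$, define
\[
\Regret(K):=\sum\nolimits_{k=1}^K\bigl(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\bigr),\qquad \gap_h(s,a):=V_h^*(s)-Q_h^*(s,a).
\]
Let $\E_k$ and $\sP_k$ condition on the history up to and including $s_{k,1}$. By the Bellman equation, the regret of episode $k$ equals $\E_k\sum_h\gap_h(x_{k,h})$. Our algorithm uses one deterministic Markov policy per episode. Our lower bounds allow randomized, history-dependent policies.

\subsection{The influence graph}

\begin{definition}[Influence graph and depth]
The influence graph has vertices $0,1,\dots,m$, where $0$ represents the action. Regard $x[I_i]$ as a function of $(s[1],\dots,s[m],a)$. Draw $j\to i$ if this function depends on $s[j]$, and $0\to i$ if it depends on $a$. The \emph{depth} $d_v$ of a vertex $v$ is the supremum, over walks starting at $v$, of the number of state components on the walk, counted with multiplicity.
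\end{definition}

Thus $d_v=\infty$ if $v$ can reach a cycle, self-loops included, and $d_v\le m$ otherwise. We have $d_i\ge1$ for $i\in[m]$, and $d_0=0$ exactly when no edge leaves the action.

\textbf{Notation.}
Write $P(x)=P(\cdot\mid x)$, $\ip PV=\E_P[V]$ and $\sd_P(V)=\sqrt{\Var_P[V]}$. For a product distribution $P=\prod_iP_i$, let
\[
\sigma_i(P,V):=\sd_{P_i}\bigl(\E_{P_{-i}}[V]\bigr),
\]
where $\E_{P_{-i}}$ integrates out every component except $i$. We use
\[
L:=\log\frac{8(m+l)XT^2}{\delta},\qquad \iota:=\log\frac{4(m+l)T}{\delta},\qquad Y:=\sum_{i=1}^mS_iX[I_i]+\sum_{j=1}^lX[J_j].
\]
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\section{Centered F-EULER and regret bounds}

The algorithm takes a number $D$ and a set $\gE\subset[m]$. Two choices are \emph{admissible}:
\[
(D,\gE)=(H,\emptyset),\qquad\text{or, if $d_0\le H$,}\qquad (D,\gE)=\bigl(d_0,\{i\in[m]:d_i>d_0\}\bigr).
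\]
The \emph{default} is the second choice if $d_0^2<H$, and the first otherwise. No edge enters $\gE$ from the action or from $[m]\setminus\gE$, so $s[\gE]$ is an uncontrolled Markov chain. Define the centering operator
\[
(\cen V)(s):=V(s)-\min\{V(s'):s'[\gE]=s[\gE]\}.
\]

\textbf{Bernstein-style bonus.}
At the start of an episode, let $N_i(x)$ and $M_j(x)$ be the numbers of earlier visits to $x[I_i]$ and $x[J_j]$, with zero replaced by one. Let $\hat P_i(x)$ be the empirical transition, uniform if there are no samples, and let $\hat P=\prod_i\hat P_i$. Put
\[
\alpha_i(x):=\sqrt{\frac{2L}{N_i(x)}},\qquad \eta(x):=\sum_{i=1}^m\frac{S_iL}{N_i(x)},\qquad
b_h(x):=\sum_{i\notin\gE}\alpha_i(x)\,\sigma_i(\hat P(x),\uV_{h+1})+5mD\eta(x).
\]
For known rewards, set $\uR=R$. Otherwise set $\uR=\sum_j\uR_j$, where
\[
\uR_j(x):=\hat R_j(x)+\sqrt{2\,\mathbb S_j(x)L/M_j(x)}+4L/M_j(x).
\]
Here $\hat R_j$ and $\mathbb S_j$ are the sample mean and the unbiased sample variance, each taken to be zero when undefined.

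\begin{algorithm}[ht]
\caption{CF-EULER}
\begin{algorithmic}[1]
\For{episode $k=1,\dots,K$}
\State Compute $\hat P,\uR,\alpha_i,\eta$ from the earlier episodes, and set $\uV_{H+1}=0$
\For{$h=H,\dots,1$}
\State $\uQ_h(x)=\uR(x)+\ip{\hat P(x)}{\uV_{h+1}}+b_h(x)$ for all $x\in\gX$
\State Choose $\pi_k(s,h)\in\arg\max_a\uQ_h(s,a)$ for all $s\in\gS$
\State $\uV_h=\min\{D,\ \cen(\max_a\uQ_h(\cdot,a))\}$
\EndFor
\State Run $\pi_k$ for one episode
\EndFor
\end{algorithmic}
\end{algorithm}

Like F-EULER, the algorithm plans over the full state space. Its regret depends on the cumulative variances
\[
\sV_i:=\sum_{k=1}^K\E_k\sum_{h=1}^H\sigma_i^2(P(x_{k,h}),V^*_{h+1}),\qquad
\sW_j:=\sum_{k=1}^K\E_k\sum_{h=1}^H\Var[r_j(x_{k,h})\mid x_{k,h}].
\]

\begin{theorem}[Problem-dependent regret bound]\label{thm:upper}
For any FMDP and any admissible $(D,\gE)$, with probability at least $1-\delta$, CF-EULER satisfies
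\[
\Regret(K)\lesssim\sqrt{L\iota}\,\Biggl(\sum_{i\notin\gE}\sqrt{X[I_i]\sV_i}+D\sqrt{T\sum_{i\in\gE}X[I_i]}+\sum_{j=1}^l\sqrt{X[J_j]\sW_j}\Biggr)+mHYL\iota .
\]
If $D=0$ and the rewards are known, the regret is zero.
\end{theorem}

\begin{corollary}[Worst-case regret bound]\label{cor:upper}
Use the default $(D,\gE)$. Let $\tau_i=\min\{d_i,H\}$ for $i\notin\gE$ and $\tau_i=d_0^2$ for $i\in\gE$. Then $\tau_i\le\min\{H,m^2H_i\}$, and with probability at least $1-\delta$,
\[
\Regret(K)\lesssim\sqrt{L\iota\log(2m)\;T\Bigl(\sum\nolimits_{i=1}^m\tau_iX[I_i]+\sum\nolimits_{j=1}^lX[J_j]\Bigr)}+mHYL\iota .
\]
\end{corollary}

The corollary replaces the quantity $mH\max_iX[I_i]$ of~\cite{chen} by $\sum_i\tau_iX[I_i]$, with the same power of $\log X$ in the leading term. Its lower-order term is linear in $H$, whereas that of~\cite{tian} is quadratic.

The horizon disappears for two different reasons. If $d_i$ is finite, then $V^*$ varies little in coordinate $i$ (Lemma~\ref{lem:range}). Inserting this fact into the problem-dependent bound of F-EULER would already give the weight $d_i^2$; we obtain $d_i$. If $d_0<d_i=\infty$, then $\sV_i$ can be of order $HT$, and that bound gives no improvement. Centering handles this second case.

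\section{Proof sketch}

We outline the argument for known rewards. Appendix~\ref{app:upper} gives the full proof.

\textbf{Optimism up to a baseline.}
Call a function of $s[\gE]$ alone a \emph{baseline}. Both $P$ and $\hat P$ map baselines to baselines, and adding a baseline to a Q-function leaves its greedy policy unchanged. It therefore suffices for $\uQ_h-Q_h^*$ to exceed some baseline, which the algorithm need not know. The errors made in estimating the long-run value of the uncontrolled chain go into that baseline. What remains is $\cen V_h^*$, which lies in $[0,D]$.

\textbf{Regret bound.}
We track the centered error $\Delta_h=\cen(\uV_h-V_h^*)$. Along the greedy policy, $\Delta_h+\gap_h$ is at most $\ip P{\Delta_{h+1}}$ plus confidence widths and a multiple of $\sd_P(\Delta_{h+1})$. The convex potential $\Delta_h+\Delta_h^2/(4D)$ absorbs the last term, and summing over time gives Theorem~\ref{thm:upper}. Centering once more, now in the analysis, shows that the components of depth at most $d$ have total variance at most $2dT$. This gives Corollary~\ref{cor:upper}.

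\section{Lower bounds}

Following~\cite{tian}, call a structure \emph{normal} if $\gX_i=\gS_i$ for $i\le m$ and the remaining factors of $\gX$ are the components of $\gA$. Then $j\to i$ means $j\in I_i$, and $0\to i$ means that $I_i$ contains an action component.

\begin{definition}[Covering reward scopes]
The scopes $J_1,\dots,J_l$ are \emph{covering} if every state component belongs to at least one of them, and some action component with at least four values belongs to all of them.
\end{definition}

Let $\MR$ be the minimax expected regret of a given structure. The infimum is over algorithms, and the supremum is over FMDPs with that structure and sequences of initial states.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix a normal structure and $H\ge2$. Let $K$ be at least four times the size of every transition or reward scope. Set $\kappa=1$ for known rewards, and $\kappa=1/(2m)$ for unknown rewards with covering scopes. The following hold for every $i\in[m]$.
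\begin{enumerate}
\item[(a)] If $d_0\ge1$, then $\MR\gtrsim\kappa\sqrt{X[I_i]T}$.
\item[(b)] If $d_i=\infty$ and $0\to i$, then $\MR\gtrsim\kappa\sqrt{HX[I_i]T}$.
\item[(c)] If $d_i=d_0=\infty$, $H\ge2m$, and $S_v\ge3$ for all $v\in[m]$, then $\MR\gtrsim\kappa\sqrt{HX[I_i]T}$.
\item[(d)] For unknown rewards with covering scopes, $\MR\gtrsim\sqrt{X[J_j]T}$ for every $j\in[l]$.
\end{enumerate}
\end{theorem}

Part (b) extends Theorem 7 of~\cite{tian}: the component only has to reach a cycle, and components may be binary. Part (c) is the main new construction. The agent bets on the first transition of component $i$. The bet and the outcome then travel along the graph, and a wrong bet costs reward for the rest of the episode.

\begin{corollary}[Minimax regret of a given structure]\label{cor:minimax}
Fix a normal structure with $S_i\ge3$ for all $i$, and let $H\ge2$ and $K\ge HY^2$. For known rewards,
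\[
\MR=\tilde\Theta\Bigl(\sqrt{T\sum\nolimits_{i=1}^mH_iX[I_i]}\Bigr),
\]
where $H_i$ is given by~\eqref{eq:Hi} and $\tilde\Theta$ hides a fixed polynomial in $m$ and $\log(XT)$. For unknown rewards with covering scopes, up to a further factor $\tO(\sqrt l)$,
\[
\MR=\tilde\Theta\Bigl(\sqrt{T\bigl(\sum\nolimits_{i=1}^mH_iX[I_i]+\sum\nolimits_{j=1}^lX[J_j]\bigr)}\Bigr).
\]
CF-EULER attains both rates.
\end{corollary}

For example, take known rewards and two components. The first depends only on itself, and the second only on the action. Then $\MR=\tilde\Theta(\sqrt{(S_1+A)T})$, a factor $\sqrt H$ below~\eqref{eq:old}. Adding a self-loop to the \emph{second} component raises the rate to $\tilde\Theta(\sqrt{H(S_1+S_2A)T})$. The first component has become more costly to learn, although no edge joins the two.

The proofs are in Appendix~\ref{app:lower}.

\section{Conclusion}

For known rewards, the leading order of the minimax regret of an FMDP is determined by its scope sizes and by which vertices of the influence graph reach a cycle. One algorithm attains this order on every structure covered by Corollary~\ref{cor:minimax}.

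Some questions remain. Only Theorem~\ref{thm:lower}(c) uses three values per component, and we do not settle that case for binary components. We do not determine the exact powers of $m$ and $l$. For unknown rewards, the formula cannot hold for all reward scopes. If $s[1]$ has empty scope, $s[2]$ depends only on a binary action, and the reward depends on $(s[1],s[2])$, then the problem is a delayed two-armed bandit however large the reward scope is. A characterization for scopes that are not covering remains open.

\begin{thebibliography}{99}\small
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{azar} M.~G.~Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem{chen} X.~Chen, J.~Hu, L.~Li and L.~Wang. Efficient reinforcement learning in factored MDPs with application to constrained RL. \emph{ICLR}, 2021.
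\bibitem{cover} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{dietterich} T.~Dietterich, G.~Trimponias and Z.~Chen. Discovering and removing exogenous state variables and rewards for reinforcement learning. \emph{ICML}, 2018.
\bibitem{fruit} R.~Fruit, M.~Pirotta, A.~Lazaric and R.~Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. \emph{ICML}, 2018.
\bibitem{jaksch} T.~Jaksch, R.~Ortner and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
\bibitem{lu} C.~Lu. A minimax theory for strictly feasible reinforcement learning in factored CMDPs. arXiv:2612.09261, 2026.
\bibitem{mao} H.~Mao, S.~B.~Venkatakrishnan, M.~Schwarzkopf and M.~Alizadeh. Variance reduction for reinforcement learning in input-driven environments. \emph{ICLR}, 2019.
\bibitem{maran} D.~Maran, D.~Salaorni and M.~Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.
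\bibitem{maurer} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\bibitem{osband} I.~Osband and B.~Van Roy. Near-optimal reinforcement learning in factored MDPs. \emph{NeurIPS}, 2014.
\bibitem{rosenberg} A.~Rosenberg and Y.~Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. \emph{NeurIPS}, 2021.
\bibitem{talebi} M.~S.~Talebi, A.~Jonsson and O.-A.~Maillard. Improved exploration in factored average-reward MDPs. \emph{AISTATS}, 2021.
\bibitem{tian} Y.~Tian, J.~Qian and S.~Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. \emph{NeurIPS}, 2020. arXiv:2006.13405.
\bibitem{wan} J.~Wan, S.~R.~Sinclair, D.~Shah and M.~J.~Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.
\bibitem{xu} Z.~Xu and A.~Tewari. Reinforcement learning in factored MDPs: Oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. \emph{NeurIPS}, 2020.
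\bibitem{zanette} A.~Zanette and E.~Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. \emph{ICML}, 2019.
\bibitem{zhang} Z.~Zhang, X.~Ji and S.~S.~Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
\end{thebibliography}

\appendix

\section{Regret analysis of CF-EULER}\label{app:upper}

\subsection{Depth and variance}

\begin{lemma}[Range]\label{lem:range}
Let $d\ge0$ be an integer. If $s$ and $s'$ differ only in components of depth at most $d$, then $|V_h^*(s)-V_h^*(s')|\le d$ for all $h$.
\end{lemma}

\begin{proof}
We use induction on $d$; the case $d=0$ is trivial. Fix an action $a$. We have $P_i(s,a)=P_i(s',a)$ unless $i$ is a child of a component of depth at most $d$, and such a child has depth at most $d-1$. The two next states can thus be coupled to differ only in components of depth at most $d-1$. The immediate rewards differ by at most $1$, so $|Q_h^*(s,a)-Q_h^*(s',a)|\le d$. Now maximize over $a$.
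\end{proof}

In particular, for either admissible choice, $U_h:=\cen V_h^*$ takes values in $[0,D]$.

\begin{lemma}[Cumulative variance]\label{lem:var}
Let $\gU\subset[m]$ contain all children of its members. Suppose that $|V_h^*(s)-V_h^*(s')|\le d$ for all $h$ whenever $s$ and $s'$ agree outside $\gU$. Then $\sum_{i\in\gU}\sV_i\le2dT$.
\end{lemma}

\begin{proof}
Let $W_h(s)$ be the minimum of $V_h^*$ over the states that agree with $s$ outside $\gU$. Let $F_h=V_h^*-W_h\in[0,d]$. No component outside $\gU$ has a parent in $\gU$, so $\ip{P(s,a)}{W_{h+1}}$ does not depend on $s[\gU]$. Since rewards are nonnegative, every $s'$ that agrees with $s$ outside $\gU$ satisfies
\[
V_h^*(s')\ge\ip{P(s',a)}{W_{h+1}}=\ip{P(s,a)}{W_{h+1}}.
\]
Hence $W_h(s)\ge\ip{P(x)}{W_{h+1}}$ for every $x=(s,a)$. Subtracting this from the Bellman equation gives
\[
F_h(s)-\ip{P(x)}{F_{h+1}}\le R(x)+\gap_h(x).
\]
Multiply by $F_h(s)+\ip{P(x)}{F_{h+1}}\in[0,2d]$ and rearrange:
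\[
\Var_{P(x)}[F_{h+1}]\le\ip{P(x)}{F_{h+1}^2}-F_h^2(s)+2d\,\bigl(R(x)+\gap_h(x)\bigr).
\]
Sum along episode $k$ and apply $\E_k$. The squares telescope to a nonpositive number, and the last terms sum to $2dV_1^*(s_{k,1})\le2dH$. Finally, $\sigma_i(P,V_{h+1}^*)=\sigma_i(P,F_{h+1})$ for $i\in\gU$, so Lemma~\ref{lem:prod}(a) completes the proof.
\end{proof}

\subsection{Failure event}

Let $\hel^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. A \emph{cell} is a transition or reward factor together with a value of its scope. For a cell $c$, let $n_k(c)$ count its visits in episode $k$. Let $N^k(c)$ count its earlier visits, with zero replaced by one. Define
\[
Z_{i,k}:=\sum\nolimits_{c\in\gX[I_i]}\min\{1,n_k(c)/N^k(c)\},
\]
and define $Z'_{j,k}$ in the same way for reward factor $j$. The \emph{failure event} is the event that one of the following is violated for some episode and some $i,j,h,x$:
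\begin{gather}
\hel^2(\hat P_i(x),P_i(x))\le S_iL/N_i(x),\label{eq:g1}\\
|\ip{\hat P_i(x)-P_i(x)}{\E_{P_{-i}(x)}[U_{h+1}]}|\le\alpha_i(x)\,\sigma_i(P(x),U_{h+1})+DL/N_i(x),\label{eq:g2}\\
0\le\uR_j(x)-R_j(x)\le\sqrt{8\Var[r_j(x)]L/M_j(x)}+8L/M_j(x),\label{eq:g3}\\
\sum\nolimits_k\E_kZ_{i,k}\le5\iota X[I_i],\qquad\sum\nolimits_k\E_kZ'_{j,k}\le5\iota X[J_j].\label{eq:g4}
\end{gather}

\begin{lemma}[Failure probability]\label{lem:fail}
The failure event has probability at most $\delta$.
\end{lemma}

\begin{proof}
The observations at each cell can be read from an i.i.d.\ sequence drawn in advance. We may therefore apply Lemma~\ref{lem:conc} for each sample size up to $T$ and take a union bound. With no samples, \eqref{eq:g1} and~\eqref{eq:g2} are trivial. With at most one sample, so is~\eqref{eq:g3}.

By Lemma~\ref{lem:conc}(c), \eqref{eq:g1} fails with probability at most $2mXT^2e^{-L}$. By part (a), \eqref{eq:g2} fails with probability at most $2mXHTe^{-L}$. Part (b) shows that the square-root term in $\uR_j$ is within $\sqrt8L/M_j$ of $\sqrt{2\Var[r_j]L/M_j}$. With part (a), this gives~\eqref{eq:g3} except with probability $4lXTe^{-L}$. These three probabilities sum to at most $\delta/2$.

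For~\eqref{eq:g4}, fix a cell. The first episode that visits it contributes $1$ to $\sum_kZ_{i,k}$. Each later episode contributes at most $\log_2(N^{k+1}(c)/N^k(c))$, because $\min\{1,u\}\le\log_2(1+u)$ for $u\ge0$. Hence
\[
\sum\nolimits_kZ_{i,k}\le X[I_i]\log_2(2T)\le1.5\,\iota X[I_i].
\]
Apply Lemma~\ref{lem:conc}(d) to $Z_{i,k}/X[I_i]$, and argue likewise for the reward factors. Then~\eqref{eq:g4} fails with probability at most $(m+l)e^{-\iota}\le\delta/2$.
\end{proof}

\subsection{Upper confidence bound up to a baseline}

Fix an episode. Since $\uV_h$ and $U_h$ lie in $[0,D]$, the function
\[
\Delta_h:=\cen(\uV_h-V_h^*)=\cen(\uV_h-U_h)
\]
lies in $[0,2D]$. Define
\[
\xi_h(x):=\sum_{i\notin\gE}\alpha_i(x)\,\sigma_i(P(x),V_{h+1}^*),\qquad \zeta(x):=D\Bigl(\sum_{i\in\gE}\alpha_i^2(x)\Bigr)^{1/2}.
\]
Recall that a baseline is a function of $s[\gE]$ alone. For $i\in\gE$, the value $x[I_i]$ is determined by $s[\gE]$. Hence $\zeta$ is a baseline, and so are $\ip{P(x)}g$ and $\ip{\hat P(x)}g$ for every baseline $g$. For $i\notin\gE$, the seminorms $\sigma_i(P,\cdot)$ and $\sigma_i(\hat P,\cdot)$ vanish on baselines.

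\begin{lemma}[Centered optimism]\label{lem:opt}
Outside the failure event, for all $h$, $s$ and $x=(s,\pi_k(s,h))$,
\[
\Delta_h(s)+\gap_h(x)\le\ip{P(x)}{\Delta_{h+1}}+\rho_h(x),
\]
where $\rho_h:=3\sqrt\eta\,\sd_P(\Delta_{h+1})+2\xi_h+2\zeta+13mD\eta+(\uR-R)\ge0$.
\end{lemma}

\begin{proof}
First let $x$ be arbitrary. We drop it from the notation and write $\Delta=\Delta_{h+1}$ and $U=U_{h+1}$. Up to baselines, $V_{h+1}^*$ equals $U$ and $\uV_{h+1}$ equals $U+\Delta$. So there is a baseline $\psi$ such that
\[
\uQ_h-Q_h^*=\psi+(\uR-R)+\Xi,\qquad \Xi:=\ip{\hat P}\Delta+\ip{\hat P-P}U+b_h .
\]

\emph{Bounds on $\Xi$.} By~\eqref{eq:g1}, Lemma~\ref{lem:prod} applies with $\eta=\eta(x)$. Since $S_i\ge2$, we also have $\sum_i\alpha_i^2\le\eta$ and $\sum_i\alpha_i\le\sqrt{m\eta}$. Cauchy--Schwarz and Lemma~\ref{lem:prod}(a) give $\sum_{i\in\gE}\alpha_i\sigma_i(P,U)\le\zeta$. With Lemma~\ref{lem:prod}(d) and~\eqref{eq:g2}, this yields
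\begin{equation}\label{eq:est}
|\ip{\hat P-P}U|\le\xi_h+\zeta+2mD\eta .
\end{equation}
For $i\notin\gE$, the triangle inequality and Lemma~\ref{lem:prod}(c) give
\[
|\sigma_i(\hat P,\uV_{h+1})-\sigma_i(P,U)|\le\sigma_i(\hat P,\Delta)+2D\sqrt\eta .
\]
Multiply by $\alpha_i$, sum, and use Lemma~\ref{lem:prod}(a) again:
\begin{equation}\label{eq:bon}
|b_h-5mD\eta-\xi_h|\le\sqrt\eta\,\sd_{\hat P}(\Delta)+2mD\eta .
\end{equation}
As $0\le\Delta\le2D$, we have $\sqrt\eta\,\sd_{\hat P}(\Delta)\le(2D\eta\ip{\hat P}\Delta)^{1/2}\le\ip{\hat P}\Delta+D\eta/2$. Thus \eqref{eq:est} and~\eqref{eq:bon} imply $\Xi\ge-\zeta$. In the other direction, they and Lemma~\ref{lem:prod}(b,c) imply
\begin{align}
\Xi&\le\ip{\hat P}\Delta+\sqrt\eta\,\sd_{\hat P}(\Delta)+2\xi_h+\zeta+9mD\eta\nonumber\\
&\le\ip P\Delta+3\sqrt\eta\,\sd_P(\Delta)+2\xi_h+\zeta+13mD\eta .\label{eq:xi}
\end{align}

\emph{Centering and truncation.} Let $F=\max_a\uQ_h(\cdot,a)$. Consider the baselines $\chi=\psi-\zeta$ and $\mu=F-\cen F$. We have shown that $F\ge V_h^*+\chi$. Minimizing over the states with a given $s[\gE]$ gives
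\[
\mu\ge V_h^*-U_h+\chi\ge V_h^*-D+\chi .
\]
Therefore $\uV_h+\mu=\min\{F,\mu+D\}$ lies between $V_h^*+\chi$ and $F$. The function $G=\uV_h+\mu-\chi-V_h^*$ is then nonnegative, so
\[
\Delta_h=\cen G\le G\le F-V_h^*-\chi .
\]
At the greedy pair $x$, the right side equals $(\uR-R)+\Xi+\zeta-\gap_h$. Now apply~\eqref{eq:xi}.
\end{proof}

\subsection{Regret decomposition}

Let $\nu_k$ be the first step of episode $k$ at which some cell $c$ receives its $N^k(c)$th visit of that episode. Set $\nu_k=H$ if there is no such step.

\begin{lemma}[Regret decomposition]\label{lem:dec}
Outside the failure event,
\[
\Regret(K)\le\sum_{k=1}^K\E_k\sum_{h\le\nu_k}\bigl(4\xi_h+4\zeta+62mD\eta+2(\uR-R)\bigr)(x_{k,h})+4H\sum_{k=1}^K\sP_k(\nu_k<H).
\]
\end{lemma}

\begin{proof}
Suppose $D>0$, and put $\Phi_h=\Delta_h+\Delta_h^2/(4D)\in[0,3D]$. At a greedy pair, let $u=\Delta_h(s)$ and $u'=\ip P{\Delta_{h+1}}$. Then
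\[
\Phi_h(s)-\ip P{\Phi_{h+1}}+\frac{\Var_P[\Delta_{h+1}]}{4D}=\Bigl(1+\frac{u+u'}{4D}\Bigr)(u-u')\le2\rho_h-\gap_h ,
\]
by Lemma~\ref{lem:opt} and because the first factor lies in $[1,2]$. Since $6\sqrt\eta\,z-z^2/(4D)\le36D\eta$ for all $z$,
\begin{equation}\label{eq:pot}
\gap_h\le\ip P{\Phi_{h+1}}-\Phi_h(s)+4\xi_h+4\zeta+62mD\eta+2(\uR-R).
\end{equation}
If $D=0$, then~\eqref{eq:pot} holds with $\Phi=0$ directly by Lemma~\ref{lem:opt}.

Sum~\eqref{eq:pot} over $h\le\nu_k$ and apply $\E_k$. The event $\{h\le\nu_k\}$ is determined before step $h$, so the potential terms telescope. Since $\Phi_{H+1}=0$, they contribute at most $3D\,\sP_k(\nu_k<H)$. The gaps after step $\nu_k$ have conditional expected sum $(V^*_{\nu_k+1}-V^{\pi_k}_{\nu_k+1})(s_{k,\nu_k+1})\le H\,\sI(\nu_k<H)$. Finally, $D\le H$.
\end{proof}

\subsection{Regret bounds (proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper})}

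\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work outside the failure event, and write $\mathsf S[f]=\sum_k\E_k\sum_{h\le\nu_k}f(x_{k,h})$. Up to step $\nu_k$, each cell is visited at most $N^k(c)$ times. Hence $\sum_{h\le\nu_k}1/N_i(x_{k,h})\le Z_{i,k}$, and likewise for rewards. Also $\sI(\nu_k<H)\le\sum_iZ_{i,k}+\sum_jZ'_{j,k}$. By~\eqref{eq:g4},
\[
\mathsf S[1/N_i]\le5\iota X[I_i],\qquad \mathsf S[1/M_j]\le5\iota X[J_j],\qquad\sum\nolimits_k\sP_k(\nu_k<H)\le5\iota Y .
\]
Cauchy--Schwarz and~\eqref{eq:g3} now give
\begin{align*}
\mathsf S[\xi]&\le\sum\nolimits_{i\notin\gE}\sqrt{10L\iota X[I_i]\sV_i},&
\mathsf S[\zeta]&\le D\sqrt{10L\iota T\sum\nolimits_{i\in\gE}X[I_i]},\\
\mathsf S[\eta]&\le5L\iota Y,&
\mathsf S[\uR-R]&\le\sum\nolimits_j\sqrt{40L\iota X[J_j]\sW_j}+40L\iota Y .
\end{align*}
Substitute these into Lemma~\ref{lem:dec} and apply Lemma~\ref{lem:fail}.

If $D=0$ and the rewards are known, the algorithm maximizes the immediate reward. This is optimal, because the transitions do not depend on the action.
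\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
By Lemma~\ref{lem:var} with $\gU=[m]$ and $d=H$, the indices $i\notin\gE$ with $d_i\ge H$ satisfy $\sum\sV_i/\tau_i\le2T$. Split the other indices $i\notin\gE$ into groups $2^u\le d_i<2^{u+1}$, where $0\le u\le\log_2m$. By Lemmas~\ref{lem:range} and~\ref{lem:var} with $\gU=\{i:d_i\le2^{u+1}\}$, each group satisfies $\sum\sV_i/\tau_i\le4T$. Cauchy--Schwarz gives
\[
\sum\nolimits_{i\notin\gE}\sqrt{X[I_i]\sV_i}\le\sqrt{4(2+\log_2m)\,T\sum\nolimits_{i\notin\gE}\tau_iX[I_i]} .
\]
Since $\Var[r_j]\le R_j$, we have $\sum_j\sW_j\le T$, and so $\sum_j\sqrt{X[J_j]\sW_j}\le\sqrt{T\sum_jX[J_j]}$. The regret bound follows from Theorem~\ref{thm:upper}.

The default choice always gives $\tau_i\le H$. If $H_i=0$, then $\gE=[m]$ and $\tau_i=0$. Suppose $H_i=1$. If $i\in\gE$ or $d_i<\infty$, then clearly $\tau_i\le m^2$. Otherwise $d_0<d_i=\infty$ and $i\notin\gE$, which forces $\tau_i=H\le d_0^2\le m^2$.
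\end{proof}

\section{Lower bounds for FMDPs}\label{app:lower}

\subsection{A testing lemma}

All our instances reduce to the following form of the bandit argument of~\cite{auer}. Let $\gC$ be a set of $C\ge1$ contexts and $\gB$ a set of $B\ge2$ arms. Let $0<p\le1/2$, $n_0\ge CB/p$, and $\epsilon=\frac1{64}\sqrt{pCB/n_0}$, so that $\epsilon\le p/64$. For $\theta\in(\gB\cup\{\varnothing\})^{\gC}$, a coin tossed in context $c$ with arm $b$ is of one of two kinds:
\begin{itemize}
\item a \emph{bandit coin} has mean $p+\epsilon\,\sI(b=\theta_c)$;
\item a \emph{betting coin}, for which $p=1/2$ and $\gB=\{0,1\}$, has mean $\frac12+\epsilon\,\sI(\theta_c=1)-\epsilon\,\sI(\theta_c=0)$.
\end{itemize}

\begin{lemma}[Testing]\label{lem:test}
Consider FMDPs indexed by $\theta$, with i.i.d.\ initial states, and a fixed set of $n_0$ steps called trials. Assume the following.
\begin{enumerate}
\item[(i)] At each trial, the state shows a uniform context, independent of the past and of the rest of the state. The action selects an arm, and a coin of a fixed kind is tossed. The parameter $\theta$ enters only through these coins.
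\item[(ii)] The past determines whether a trial is \emph{live}. For every $\theta$ and every algorithm, the expected number of live trials is at least $n_0/8$.
\item[(iii)] For $\theta\in\gB^\gC$, at a live trial with context $c$, every action whose arm is not $\theta_c$ has gap at least $g\epsilon$.
\end{enumerate}
Then every algorithm has expected regret at least $2^{-11}g\sqrt{pCBn_0}$ for some $\theta\in\gB^\gC$ and some sequence of initial states.
\end{lemma}

\begin{proof}
Include the coins and the algorithm's random seed in the history. Fix $c$ and all other coordinates of $\theta$, and let $\sP_b$ be the law of the history when $\theta_c=b$. Changing the mean of a coin from $p$ to $\mu=p\pm\epsilon$ costs relative entropy at most $\epsilon^2/(\mu(1-\mu))\le4\epsilon^2/p$. On average $n_0/C$ trials have context $c$. At each of them, at most two values of $b$ give a mean different from that under $\sP_\varnothing$. By the chain rule,
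\[
\frac1B\sum_{b\in\gB}\mathrm{KL}(\sP_\varnothing\,\|\,\sP_b)\le\frac{8\epsilon^2n_0}{pCB}=\frac1{512}.
\]
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/32$.

Let $b_t(c)$ be the arm that the algorithm would select at trial $t$ if it were shown context $c$. Then
\[
\frac1B\sum_{b\in\gB}\sP_b(t\text{ is live},\ b_t(c)\ne b)\ge\Bigl(1-\frac1B\Bigr)\sP_\varnothing(t\text{ is live})-\frac1{32}.
\]
By (ii), the right side sums over $t$ to at least $n_0/32$. Context $c$ is shown with probability $1/C$, independently of the event on the left. Average over the other coordinates of $\theta$ and sum over $c$. For $\theta$ uniform on $\gB^\gC$, the expected number of live trials with a wrong arm is thus at least $n_0/32$. By (iii), the average regret is at least $g\epsilon n_0/32$. Some $\theta$ and some sequence of initial states give at least this average.
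\end{proof}

In each application below, the condition $n_0\ge CB/p$ follows from the assumption on $K$.

\subsection{Rewards and lassos}

\textbf{Rewards.}
An \emph{action bit} is a nonconstant $\{0,1\}$-valued function of one action component. In parts (a)--(c), a nonempty set $\gU$ of state components has some values \emph{marked}. Let $\Sigma=\sum_{v\in\gU}\sI_v$ count the components that hold a marked value. The reward is one of three functions of $\Sigma$:
\[
\begin{array}{l|ccc}
&f_\uparrow&f_\downarrow&f_\vee\\\hline
\text{known rewards}&\min\{\Sigma,1\}&1-f_\uparrow&\sI(\Sigma\ne1)\\
\text{covering scopes}&\kappa\Sigma&1-f_\uparrow&\frac12+\kappa|\Sigma-1|
\end{array}
\]
We use only that $f_\uparrow$ is nondecreasing, that $f_\uparrow(1)-f_\uparrow(0)=\kappa$, and that $f_\vee(0)=f_\vee(2)=f_\vee(1)+\kappa$.

We check that covering scopes can realize the second row. Both $f_\uparrow$ and $f_\downarrow$ are sums of nonnegative functions of single components. The function $f_\vee$ will be used only when the transitions depend on the action through one action bit. Choose a sign $\chi(a)\in\{\pm1\}$ that depends on the shared action component. That component has at least four values, so the sign and the bit can be chosen to take all four combinations. Use the deterministic reward
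\[
\sum_{v\in\gU}\Bigl(\frac1{2|\gU|}+\kappa\,\chi(a)\Bigl(\sI_v-\frac1{|\gU|}\Bigr)\Bigr)=\frac12+\kappa\,\chi(a)(\Sigma-1)\in[0,1].
\]
Each summand is nonnegative and fits in some reward scope. The best sign earns $f_\vee(\Sigma)$ without affecting the transition. So $V^*$ is the same as for the reward $f_\vee(\Sigma)$, and all gaps are at least as large.

\textbf{Lassos.}
Suppose $d_i=\infty$. If $i$ lies on a cycle, take a shortest cycle through $i$. Otherwise, follow an infinite walk from $i$ until it first repeats a vertex. Call the resulting vertex set $\Lambda$ the \emph{lasso} of $i$. Each $v\in\Lambda$ has one designated successor $\phi(v)\in\Lambda$, with $v\to\phi(v)$. The lasso contains at most one parent of $i$: exactly one in the first case, by minimality, and none in the second.

\subsection{Proof of Theorem~\ref{thm:lower}(a), (b) and (d)}

In parts (a) and (b), each $v\in\gU$ holds a \emph{label} in $\{0,1\}$ and an \emph{index} in $[\lfloor S_v/2\rfloor]$. A leftover value is never used. The value of any other component is its index. Indices are independent and uniform, both initially and after every transition. Labels start at $0$, and label $1$ is marked. The context is the tuple of indices of the state components in $I_i$. The set $\gU$ will contain at most two parents of $i$, so $C\ge X[I_i\cap[m]]/9$. All $T$ steps are trials.

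\begin{proof}[Proof of (a)]
If $0\to i$, take $\gU=\{i\}$, and let the arm be the action part of $x[I_i]$. The next label of $i$ is a bandit coin with $p=1/2$, and the reward is $f_\uparrow$.

Otherwise choose $z$ with $0\to z$, and take $\gU=\{i,z\}$. The arm is an action bit in the scope of $z$. The next label of $z$ is the arm, the next label of $i$ is a betting coin, and the reward is $f_\vee$.

In both cases $CB\ge X[I_i]/9$, and labels do not affect later transitions. Declare the steps $h<H$ live. A wrong arm there has gap at least $\kappa\epsilon$. Apply Lemma~\ref{lem:test} with $g=\kappa$.
\end{proof}

\begin{proof}[Proof of (b)]
We use rare transitions, as in~\cite{jaksch}. Take $\gU=\Lambda$, let the arm be the action part of $x[I_i]$, and use bandit coins with $p=1/(4H)$. The next label of $v\in\Lambda$ is $1$ if a vertex of $\phi^{-1}(v)$ has label $1$, or if $v=i$ and the coin is $1$. Otherwise it is $0$. The reward is $f_\uparrow$.

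The return is a nondecreasing function of the coins, so it is optimal always to choose $\theta_c$. Declare step $h$ live if $h\le H/2$ and all earlier coins of the episode were $0$. Every coin has mean at most $1/(2H)$, so at least $K\lfloor H/2\rfloor/2\ge T/6$ trials are live in expectation.

At a live trial, changing the current coin from $0$ to $1$ never lowers the return. If all later coins are $0$, which has probability at least $1/2$, it raises the return by $\kappa(H-h)\ge\kappa H/2$. Lemma~\ref{lem:test} therefore applies with $g=\kappa H/4$. It gives $\MR\gtrsim\kappa H\sqrt{X[I_i]T/H}$.
\end{proof}

\begin{proof}[Proof of (d)]
Draw every state uniformly and independently. The context and the arm are the state and action parts of $x[J_j]$. Let $r_j$ be a bandit coin with $p=1/2$, and let the other reward factors be zero. Apply Lemma~\ref{lem:test} with $T$ live trials and $g=1$.
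\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(c)}

By part (b), we may assume that $I_i$ contains no action component. Since $d_0=\infty$, part (b) applies to some child of $0$ and gives $\MR\gtrsim\kappa\sqrt{HT}$. So we may also assume $X[I_i]\ge18$. Below, ``transition $h$'' leads from step $h$ to step $h+1$.

\paragraph{Step 1: two walks.}
Let $\Lambda$ be the lasso of $i$. Put $v_1=i$ and $v_{j+1}=\phi(v_j)$. Build a second walk $0\to u_1\to u_2\to\cdots$ as follows. If $i$ is reachable from $0$, follow a shortest path to $i$; otherwise follow any infinite walk. Stop at the first vertex that belongs to $\Lambda$ or was visited before. Extend $\phi$ along this walk, and continue the walk forever by $u_{j+1}=\phi(u_j)$. Let $\gW$ be the set of all $u_j$ and $v_j$.

At most two members of $\gW$ are parents of $i$. Indeed, $\Lambda$ contains at most one. On a shortest path to $i$, only the vertex just before $i$ can be a parent of $i$ outside $\Lambda$. If $i$ is not reachable from $0$, then no $u_j$ is a parent of $i$.

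\paragraph{Step 2: contexts.}
Each $v\in\gW$ has three \emph{canonical} values, with labels $0$, $1$ and $*$. It also has an initial label, specified below, and its other $S_v-3$ values all carry that label. Each component outside $\gW$ has one canonical value. All transitions produce canonical values.

Let $\gC$ consist of the tuples in $\gX[I_i]$ that agree with the initial labels, except the unique one that is entirely canonical. Since $S_v-2\ge S_v/3$,
\[
C\ge X[I_i]/9-1\ge X[I_i]/18 .
\]
In the initial state, $s[I_i]$ is uniform on $\gC$. The other components are canonical and have their initial labels. Component $i$ tosses a betting coin $o$ when $x[I_i]\in\gC$, which happens exactly at step $1$. Rules for component $i$ that refer to step $1$ are therefore stationary.

Fix an action bit in the scope of $u_1$, and let $b_h$ be its value at step $h$. The trials are the first steps of the $K$ episodes. All are live, and the arm is $b_1$. Apart from $o$, the dynamics will be deterministic. We shall arrange that, for some $q\le m$ and some function $G$,
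\begin{equation}\label{eq:bet}
V_2^*(s_2)=G(o)-\kappa(H-q)\,\sI(b_1\ne o).
\end{equation}
A wrong arm then has gap at least $2\epsilon\kappa(H-q)\ge\epsilon\kappa H$. Lemma~\ref{lem:test} gives $\MR\gtrsim\kappa H\sqrt{X[I_i]K}=\kappa\sqrt{HX[I_i]T}$, as required.

\paragraph{Step 3: wires, registers and the gate.}
We split $\gW$ into \emph{wires} and \emph{registers}, where the set of registers is closed under $\phi$. The vertices $u_1,\dots,u_{q-1}$ will be distinct wires, and $u_q$ will be a register, called the \emph{gate}. In particular, $q\le m$. Wires start with label $*$. Registers start with label $0$ unless stated otherwise. In transition $h$, the labels are updated as follows.
\begin{itemize}
\item A wire $v$ receives the labels of $\phi^{-1}(v)$. It also receives $b_h$ if $v=u_1$, and a symbol $\omega(o)$ if $v=i$ and $h=1$. It takes the received symbol other than $*$, or $*$ if there is none. There will never be two such symbols.
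\item A register $v$ forms the sum $\rho$, modulo $2$, of the labels of the registers in $\phi^{-1}(v)$. The sum includes $o$ if $v=i$ and $h=1$. It equals $*$ if some summand is $*$. A register other than the gate takes the label $\rho$.
\item The gate also reads $\beta_h$, which is the label of $u_{q-1}$, or $b_h$ if $q=1$. If $u_q\ne v_q$, it uses the \emph{write rule}: take $\beta_h$ if $\rho=*$, and $\rho$ otherwise. If $u_q=v_q$, it uses the \emph{check rule}: take $*$ if $\{\rho,\beta_h\}=\{0,1\}$, and $\rho$ otherwise.
\end{itemize}
Every update depends only on the scope of the component. The wires deliver $\beta_h=b_{h-q+1}$ for $h\ge q$, so $\beta_q=b_1$.

With the write rule, we mark the registers with label $1$ and use the reward $f_\vee$. We shall verify:
\begin{quote}
(W) Up to step $q$, the register labels depend only on $o$. At step $q+1$, two distinct registers hold $o$ and $b_1$, and all others hold $0$.
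\end{quote}
Given (W), the gate ignores all later action bits. The two stored bits move along $\phi$ and are added modulo $2$ if they meet. At each of the last $H-q$ steps, $\Sigma=1$ if $b_1\ne o$, and $\Sigma\in\{0,2\}$ otherwise. This gives~\eqref{eq:bet}.

With the check rule, we mark the registers with label $*$ and use the reward $f_\downarrow$. We shall verify:
\begin{quote}
(C) Up to step $q$, no register holds $*$. In transition $q$, the gate has $\rho=o$.
\end{quote}
Given (C), a $*$ appears at step $q+1$ exactly when $b_1\ne o$, and it can never be removed. The dynamics from step $2$ on are deterministic, so the later action bits can be chosen equal to the binary labels that they will meet at the gate. This creates no further $*$ and is optimal. Again~\eqref{eq:bet} follows.

\paragraph{Step 4: the regular case.}
Let $q_0$ be the first index for which $u_{q_0}$ belongs to $\Lambda$ or lies on a cycle of $\phi$. Call the configuration \emph{exceptional} if $u_{q_0}$ is not on a cycle of $\phi$ and equals $v_j$ for some $j<q_0$.

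Suppose it is not exceptional. Take $q=q_0$, and let $u_1,\dots,u_{q-1}$ be the only wires. Then all vertices of $\Lambda$ are registers, $\beta_h=*$ for $h<q$, and the coin arrives at $v_h$ in transition $h$. If $u_q=v_q$, condition (C) follows at once.

If $u_q\ne v_q$, we choose a register $z$ with $\phi^q(z)=u_q$. When $u_q$ lies on a cycle of $\phi$, take $z$ on that cycle. Otherwise $u_q=v_j$ with $j>q$, and we take $z=v_{j-q}$. Give $z$ the initial label $*$. This symbol arrives at $\phi^h(z)$ in transition $h$. For $h\le q$ it does not meet the coin, since $\phi^h(z)=v_h$ would imply $u_q=v_q$. It survives any passage through the gate before transition $q$, because $\beta_h=*$ then. In transition $q$ it is replaced by $b_1$. This proves (W).

\paragraph{Step 5: the exceptional case.}
Now the two walks merge before the cycle, and the coin is $\lambda=q_0-j\ge1$ steps ahead of the first action bit. Let $v_w$ be the first vertex of the lasso that lies on its cycle. Put $q=w+\lambda$, so that the gate is $u_q=v_w$. The registers are the vertices of this cycle. All other members of $\gW$, including $i$, are wires.

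In transition $h<w$, the symbol $\omega(o)$ arrives at $v_h$, and action bits arrive at $u_1,\dots,u_h$. Any of the latter that belongs to $\Lambda$ has the form $v_{h'}$ with $h'\le h-\lambda$, so it differs from $v_h$. Thus no wire receives two symbols other than $*$. The gate reads $\beta_w=\omega(o)$, and $\beta_h=*$ for every other $h<q$.

Let $z$ and $z'$ be the registers with $\phi^w(z)=u_q$ and $\phi^q(z')=u_q$. They coincide exactly when $\phi^\lambda(v_w)=v_w$, that is, when $v_q=u_q$.

If $u_q\ne v_q$, set $\omega(o)=o$, and give both $z$ and $z'$ the initial label $*$. The first $*$ is replaced by $o$ in transition $w$, and the second by $b_1$ in transition $q$. This proves (W).

If $u_q=v_q$, we modify the check rule: when $\beta_h=*$ and $\rho\ne*$, the gate takes $1-\rho$. This affects only transitions $h<q$, so (C) still implies~\eqref{eq:bet}. In transition $w$, the value $\rho$ at the gate is a fixed bit $\rho_0$. The choice $\omega=\rho_0$ preserves that bit, and the choice $\omega=*$ flips it. Neither creates a $*$ in a register. The bit returns to the gate in transition $q$, after a fixed number of further flips. We can therefore assign the two choices to $o=0$ and $o=1$ so that $\rho=o$ in transition $q$. This proves (C) and completes the proof.\qed

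\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
If $d_0=0$ and the rewards are known, both sides are zero. Otherwise the weighted sum of scope sizes is at least $1$. Apply Corollary~\ref{cor:upper} with $\delta=1/T$. The failure event adds at most $1$ to the expected regret. Since $HY\le\sqrt T$ and $\tau_i\le m^2H_i$, the upper bounds follow.

The condition $K\ge HY^2$ implies the condition on $K$ in Theorem~\ref{thm:lower}. For each $i$ with $H_i>0$, use part (c) if $H_i=H\ge2m$, and part (a) otherwise. Either way, $\MR\gtrsim\kappa\sqrt{H_iX[I_i]T/m}$. Part (d) handles the reward factors. Replacing the maxima over $i$ and $j$ by sums loses factors of at most $\sqrt m$ and $\sqrt l$.
\end{proof}

\section{Concentration inequalities}

\begin{lemma}\label{lem:conc}
In (a)--(c), consider $N$ i.i.d.\ samples, and let $u>0$.
\begin{enumerate}
\item[(a)] If the samples lie in $[0,B]$ and have variance $v$, then with probability at least $1-2e^{-u}$ their average is within $\sqrt{2vu/N}+Bu/N$ of their mean.
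\item[(b)] If they lie in $[0,1]$ and $N\ge2$, then with probability at least $1-2e^{-u}$ the unbiased sample variance $\mathbb S$ satisfies $|\sqrt{\mathbb S}-\sqrt v|\le\sqrt{2u/(N-1)}$.
\item[(c)] If they have law $p$ on $S$ points and empirical law $\hat p$, then $\sP(\hel^2(\hat p,p)>u)\le(N+1)^Se^{-Nu}$.
\item[(d)] Let $Z_1,\dots,Z_K\in[0,1]$ be adapted, and let $\E_kZ_k$ be the conditional mean of $Z_k$ given the past. With probability at least $1-e^{-u}$, $\sum_k\E_kZ_k\le2\sum_kZ_k+2u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Bernstein's inequality, and (b) is Theorem 10 of~\cite{maurer}. Theorem 11.2.1 of~\cite{cover} gives (c) with $\mathrm{KL}(\hat p\,\|\,p)$ in place of $\hel^2$, and $\hel^2\le\mathrm{KL}$. For (d), the inequality $e^{-z}\le1-z/2$ on $[0,1]$ shows that $\exp\sum_k(\E_kZ_k/2-Z_k)$ has mean at most $1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Product distributions]\label{lem:prod}
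Let $P=\prod_iP_i$ and $\hat P=\prod_i\hat P_i$ satisfy $\sum_i\hel^2(\hat P_i,P_i)\le\eta$. For every $V:\gS\to[0,B]$:
\begin{enumerate}
\item[(a)] $\sum_i\sigma_i^2(P,V)\le\Var_P[V]$;
\item[(b)] $|\ip{\hat P-P}V|\le2\sqrt\eta\,\sd_P(V)+B\eta$;
\item[(c)] $|\sd_{\hat P}(V)-\sd_P(V)|\le B\sqrt\eta$, and $|\sigma_i(\hat P,V)-\sigma_i(P,V)|\le2B\sqrt\eta$;
\item[(d)] $\bigl|\ip{\hat P-P}V-\sum_i\ip{\hat P_i-P_i}{\E_{P_{-i}}[V]}\bigr|\le mB\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hel_i=\hel(\hat P_i,P_i)$ and $V_0=V-\ip PV$. Since $1-\hel^2(\hat P,P)/2=\prod_i(1-\hel_i^2/2)$, we have $\hel^2(\hat P,P)\le\eta$. The same holds for any subproduct. By Cauchy--Schwarz, $\|\hat p-p\|_1\le2\hel(\hat p,p)$ for any two distributions.

(a) The function $\E_{P_{-i}}[V_0]$ is the projection of $V_0$, in $L^2(P)$, onto the mean-zero functions of $s[i]$. These subspaces are orthogonal, so Bessel's inequality applies.

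(b) Write $\hat P-P=2\sqrt P\,(\sqrt{\hat P}-\sqrt P)+(\sqrt{\hat P}-\sqrt P)^2$. Take the inner product with $V_0$, and use Cauchy--Schwarz and $|V_0|\le B$.

(c) We have $\sd_{\hat P}(V)\le\|\sqrt{\hat P}\,V_0\|_2\le\sd_P(V)+B\,\hel(\hat P,P)$, and the same holds with $P$ and $\hat P$ exchanged. For $\sigma_i$, apply this to $P_i$, $\hat P_i$ and $\E_{P_{-i}}[V]$, and note that $\|\E_{\hat P_{-i}}[V]-\E_{P_{-i}}[V]\|_\infty\le B\sqrt\eta$.

(d) Write $P_{a:b}=\prod_{i=a}^bP_i$. Two uses of the inverse telescoping identity of~\cite{tian} give
\[
\hat P-P-\sum_i(\hat P_i-P_i)P_{-i}=\sum_{i<j}P_{1:i-1}(\hat P_i-P_i)P_{i+1:j-1}(\hat P_j-P_j)\hat P_{j+1:m}.
\]
Each term on the right has total mass zero and $\ell_1$ norm at most $4\hel_i\hel_j$. Its inner product with $V$ is therefore at most $2B\hel_i\hel_j$ in absolute value. These bounds sum to at most $B(\sum_i\hel_i)^2\le mB\eta$.
\end{proof}

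\end{document}
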